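# Optimal Dimension Dependence of First-Order Methods for PET-Type Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every PET-type problem with $n$ variables, the multiplicative gradient (MG) method has objective gap at most $\ln(n)/(t+1)$ after $t$ iterations. We ask how much of this dependence on $n$ is necessary. For deterministic methods that access the data matrix through matrix-vector products, we show that the best worst-case gap is
$$\frac{\ln n-t\ln\ln n}{t+1}+O(1)\qquad\text{whenever } t+1\le \frac{\ln n}{2\ln\ln n}.$$
Thus the MG method is optimal, including its leading constant, for $t=o(\ln n/\ln\ln n)$. Beyond this range it can be beaten. For $(\ln n)^{-1/5}\le\varepsilon\le 1$, the optimal number of iterations to reach gap $\varepsilon$ is $\Theta\big(\ln n/(\sqrt\varepsilon\,\ln\ln n)\big)$, whereas the MG method needs $\Theta(\ln(n)/\varepsilon)$.

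## 1 Introduction

Our object of study is the PET-type problem
$$f^*:=\max_{x\in\Delta_n}\Big\{f(x):=\sum_{j=1}^m p_j\ln(a_j^\top x)\Big\}.\tag{P}$$
Here $\Delta_n$ is the unit simplex, the weights $p_j>0$ sum to one, and $a_1^\top,\dots,a_m^\top$ are the rows of a matrix $A\in\mathbb R^{m\times n}_+$ with no zero row. Instances include positron emission tomography (PET) [3], log-optimal investment [2] and the estimation of mixture weights.

We write $\delta(x):=f^*-f(x)$ for any $x\ge0$. We use $e$ for the all-ones vector, $e_j$ for coordinate vectors and $\odot$ for the entrywise product. The *mean* of a vector is the average of its entries.

### 1.1 The MG Method and Its Competitors

The MG method iterates $x^{t+1}:=x^t\odot\nabla f(x^t)$. Zhao [1, Corollary 1] proved that if $x^0=e/n$, then
$$\delta(x^t)\le\frac{\ln n}{t+1}\qquad\text{for all } t\ge0 \text{ and all data } (m,p,A).\tag{1}$$
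One iteration costs a *forward projection* $x\mapsto Ax$ and a *back projection* $w\mapsto A^\top w$.

A **$t$-iteration method** is any deterministic algorithm that knows $(m,n,p)$, learns about $A$ only through at most $t$ back projections and $3(t+1)$ forward projections, and returns a point $\hat x\in\Delta_n$. The queries are arbitrary real vectors, chosen adaptively and in any order. All other computation is free. Define
$$\mathcal E(n,t):=\inf_{t\text{-iteration methods}}\ \sup_{m,p,A}\ \delta(\hat x),\qquad T(n,\varepsilon):=\min\{t:\mathcal E(n,t)\le\varepsilon\}.$$
This class contains every deterministic method based on $t$ evaluations of $(f,\nabla f)$. It also contains the two competitors studied in [1], namely the relatively-smooth gradient method (RSGM) and the Frank-Wolfe method for logarithmically-homogeneous barriers (FW-LHB).

### 1.2 Motivation

The three iteration bounds in [1] all scale roughly as $1/\varepsilon$. They differ in the dimension factor, which is $n$ for RSGM, $m$ for FW-LHB and $\ln n$ for MG. It is natural to ask whether $\ln n$ can be lowered further, or removed.

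Later analyses of the MG method [4, 5, 6] recover (1) in greater generality but retain this factor. We know of no lower bound for (P) that grows with $n$ at fixed accuracy. The closest lower bounds concern other problems. Aguirre and Ostrovskii [7] prove an $\Omega(1/t)$ bound, without a dimension factor, for functions that are smooth relative to the entropy. Diakonikolas and Kornowski [8] show that packing and covering linear programs of size $\mathrm{poly}(1/\varepsilon)$ need $\Omega(\ln(1/\varepsilon)/\varepsilon)$ matrix-vector products.

Our answer has analogues in other models. Distributed approximation of vertex cover in graphs of degree $\Delta$ takes $\Theta(\log\Delta/\log\log\Delta)$ rounds [11, 12]. The best approximation factor for $t$-pass semi-streaming set cover is about $n^{1/(t+1)}$ [14]. Those lower bounds rely on limited communication or memory, and our methods have neither restriction.

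### 1.3 Contributions

i) We show that no method improves on (1) by more than $\ln\ln n+5$, for any $t$. In particular, no dimension-free rate exists.

ii) We give a boosted variant of the MG method that matches our lower bound up to an additive constant when $t+1\le\ln n/(2\ln\ln n)$.

iii) We determine $T(n,\varepsilon)$ up to a universal constant factor for $(\ln n)^{-1/5}\le\varepsilon\le1$. The same variant is optimal here, and it saves a factor of order $\ln\ln n/\sqrt\varepsilon$ over the MG method.

## 2 Main Results

Throughout, $n\ge16$ and
$$L:=\ln n,\qquad \ell:=\ln\ln n,\qquad \tau:=L/\ell,\qquad D=D(n,t):=\frac{L-t\ell}{t+1}.$$

**Theorem 1.**

(i) *If $t+1\le\tau/2$, then $D-5\le\mathcal E(n,t)\le D+8$.*

(ii) *For all sufficiently large $n$, $\mathcal E(n,t)=\max\{D,0\}+O(\ln\ell)$, uniformly in $t\ge0$.*

(iii) *For all sufficiently large $n$ and all $\varepsilon\in[L^{-1/5},1]$,*
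$$\frac{\tau}{400\sqrt\varepsilon}\le T(n,\varepsilon)\le\frac{300\,\tau}{\sqrt\varepsilon}.$$

Part (i) has an immediate consequence for the MG method.

**Corollary 1.** *If $n\to\infty$ and $t=o(\ln n/\ln\ln n)$, then $\mathcal E(n,t)=(1-o(1))\ln(n)/(t+1)$.*

**Remark 1.** The MG method itself needs $\Omega(L/\varepsilon)$ iterations for $\varepsilon\le1$. Take $m=1$ and $a_1=(1,b,\dots,b)$ with $b=\exp(-2\varepsilon)$. Then $x^t_1\le\exp(2\varepsilon t)/(n-1)$, while $\delta(x)\le\varepsilon$ forces $x_1\ge 1/(1+\exp(\varepsilon))\ge1/4$.

We prove the lower bounds in Section 3 and the upper bounds in Section 4, and then combine them.

## 3 Lower Bounds

We use a resisting oracle with rank-one updates, following Nemirovski [9] and [8, 10]. As in [8], the factors are drawn from a box cut by linear constraints. The new feature is that a useful column is hidden among decoys, and each back projection eliminates only a limited proportion of them.

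The adversary holds a nonnegative matrix and answers queries with it. It may replace the matrix by any other that gives the same answers to all earlier queries. We take $p=e/m$, assume that exactly $t$ back projections are made, and treat the output $\hat x$ as one more forward query. Thus $A\hat x$ never changes after the output is announced.

Put $N:=3t+5$. Write $c\sim c'$ if $\langle w,c\rangle=\langle w,c'\rangle$ for every back-projection query $w$ answered so far.

**Lemma 1.** *Let $v^1,\dots,v^k\in\mathbb R^d$ and $\rho\in[0,1]$. There is $\xi\in[0,1]^d$, with at most $k+1$ entries outside $\{0,1\}$, such that $\langle v,\xi\rangle=\rho\langle v,e\rangle$ for all $v\in\{e,v^1,\dots,v^k\}$.*

*Proof.* The constraints define a polytope containing $\rho e$. Take any vertex. ∎

**Lemma 2.** *Let $C$ be a set of columns, all equal to $c$. Let $\rho\in(0,1/2]$, and let $c'\sim c$ satisfy $0\le c'\le c/\rho$. The adversary can change the columns in $C$ so that at least $\rho|C|-N$ of them equal $c'$, and each is a convex combination of $c'$ and*
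$$c'':=\frac{c-\rho c'}{1-\rho},\qquad\text{where } 0\le c''\le \frac{c}{1-\rho}.$$

*Proof.* Apply Lemma 1 to the restrictions to $C$ of the forward queries so far, of which there are at most $3t+4$. Replace column $i\in C$ by
$$\xi_ic'+(1-\xi_i)c''=c+(\xi_i-\rho)\frac{c'-c}{1-\rho}.$$
Forward answers are preserved by the choice of $\xi$. Back answers are preserved since $c'\sim c$. Finally, $\xi$ has sum $\rho|C|$ and at most $N$ fractional entries. ∎

We call this *splitting $C$ to $c'$ with ratio $\rho$*. Further splits act on the surviving copies of $c'$. After splits with ratios $\rho_1,\dots,\rho_k$, more than $\rho_1\cdots\rho_k|C|-2N$ columns survive.

**Lemma 3.** *Let $\bar c\in\mathbb R^m_+$, $R\ge1$, and $w^1,\dots,w^k\in\mathbb R^m$ with $k\le t$. There is $r$ with $0\le r\le R\bar c$ and at most $m/R+t+2$ nonzero entries, such that $\langle w,r\rangle=\langle w,\bar c\rangle$ for all $w\in\{e,w^1,\dots,w^k\}$.*

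*Proof.* Apply Lemma 1 with $\rho=1/R$ to the $k+1$ vectors $w\odot\bar c$, and set $r:=R\,\xi\odot\bar c$. ∎

**Proposition 1.** *For all $t\ge0$ we have $\mathcal E(n,t)\ge D-5$. This holds even for $p=e/m$ and any prescribed $m\ge L^2$.*

*Proof.* We may assume $D>5$, so that $t+2\le L$. Define $B$ by $B^{t+1}L^t=n/(2N)$. Since $2N\le10^{t+1}$,
$$D-\ln10\le\ln B\le L/(t+1).$$
In particular, $B\ge2$.

Initially all columns equal $c^0:=e$. When the $k$-th back projection $w^k$ is requested, take $r^k$ from Lemma 3 with $\bar c=e$, $R=L$ and $w^1,\dots,w^k$. Before answering, split the copies of $c^{k-1}$ to
$$c^k:=e+(B-1)r^k$$
with ratio $1/(BL)$. This is allowed because $c^k\le BLe\le BLc^{k-1}$ and $c^k\sim c^{k-1}$. Indeed, the latter condition is vacuous for $k=1$, and for $k\ge2$ both vectors agree with $Be$ on $w^1,\dots,w^{k-1}$.

After the output, split the copies of $c^t$ to $Be$ with ratio $1/B$. More than $n/(B^{t+1}L^t)-2N=0$ columns survive. Hence $f^*\ge\ln B$.

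Let $S$ be the union of the supports of $r^1,\dots,r^t$. Then
$$P:=|S|/m\le t\big(1/L+(t+2)/m\big)\le2t/L.$$
At the time of output, every column equals $1$ outside $S$ and has mean at most $B$, because this holds for each $c^k$ and each associated $c''$. The same is therefore true of $A\hat x$. By Jensen's inequality,
$$f(\hat x)\le P\ln(B/P)\le2+0.37,$$
where the middle term is read as $0$ if $P=0$. Thus $\delta(\hat x)\ge D-\ln10-2.37\ge D-5$. ∎

For smaller gaps we hide a chain of useful columns, arranged so that the searches for them must take place one after another.

**Proposition 2.** *Let $n$ be sufficiently large, let $1\le K\le L^{1/10}$ be an integer, and let $t=K\lfloor\tau/8\rfloor$. Then $\mathcal E(n,t)\ge1/(400K^2)$.*

*Proof.* Set $\alpha:=1/(5K)$, $\rho:=L^{-3}$, $R:=L^2$, $d:=\lceil L^4\rceil$ and $m:=2d$. We write vectors in $\mathbb R^m$ as pairs of vectors in $\mathbb R^d$.

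The adversary runs $2K$ stages. Stage 1 opens before any query. Each of the first $K$ stages contains $\lfloor\tau/8\rfloor$ back projections, and stage $K$ ends with the output. The remaining stages contain no queries.

*Step 1: row blocks.* Let $\sigma^0:=e\in\mathbb R^d$. When stage $b$ opens, let $v$ range over $e$ and both halves of all earlier back-projection queries. Apply Lemma 1 with ratio $1/(4K-b+1)$ to the vectors $v\odot\sigma^{b-1}$. This gives $\xi^b$ with at most $2t+2$ fractional entries. Define
$$\chi^b:=\xi^b\odot\sigma^{b-1},\qquad\sigma^b:=\sigma^{b-1}-\chi^b,\qquad h^b:=4K\chi^b,\qquad s^b:=\frac{4K}{4K-b}\,\sigma^b,$$
and $s^0:=e$. For all these $v$,
$$\langle v,h^b\rangle=\langle v,s^b\rangle=\langle v,s^{b-1}\rangle,\qquad 0\le h^b\le4Ks^{b-1},\qquad 0\le s^b\le2s^{b-1}.\tag{2}$$
In particular, $h^b$ and $s^b$ have mean $1$. Also $\sum_b\chi^b\le e$.

*Step 2: columns.* The initial matrix consists of the *pair columns* $d(e_j,e_j)$ for $j\in[d]$, the *source column* $(0,2h^1)/(1-\alpha)$, and a *reserve* of $n-d-1$ columns equal to $(s^0,s^0)$.

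Let $\bar c^b:=(h^b,s^b)$. A *decoy* for stage $b$ is a vector $(\bar c^b+r)/2$, where $r$ comes from Lemma 3 applied to $\bar c^b$, $R$ and all back-projection queries received so far. In stage $b$ the adversary makes the following splits, all with ratio $\rho$.

1. If $b\ge2$, it splits the active set of stage $b-1$ to the *link* $(h^{b-1},h^b)$.
2. It halves the reserve. One half is split to $(s^b,s^b)$, giving the new reserve. The other half is split to a decoy, giving the *active set* of stage $b$.
3. Before answering each back projection, it splits the active set to a fresh decoy that accounts for the pending query.

Each split satisfies $c'\sim c$, by (2) and Lemma 3. A decoy lies between $\bar c^b/2$ and $R\bar c^b$, so (2) also gives $c'\le4KRc\le c/\rho$.

Each link arises from the initial reserve through at most $2K$ halvings and $2K+\tau/8$ splits. Its number of copies is therefore at least
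$$\frac n2\,2^{-2K}L^{-3(2K+\tau/8)}-2(N+1)=n^{5/8-o(1)}>0.$$

*Step 3: the optimal value.* Put $\lambda:=-\ln(1-\alpha^2)$, $\kappa:=2\alpha/(1-\alpha^2)$ and $\chi:=\sum_{b\le2K}\chi^b$. The mean of $\chi$ is $1/2$.

Give weight $\kappa(1-\alpha)/4$ to the source column, and weight $\kappa(2K-b+1)/(4K)$ to the link $(h^{b-1},h^b)$ for $2\le b\le2K$. The weighted sum of these columns is $(\phi,\phi+\kappa\chi)$, where
$$\phi:=\kappa\sum_{b\le 2K}(2K-b)\chi^b\le\frac{\chi}{1+\alpha}.$$
The inequality uses $4K\alpha\le1-\alpha$. Adding pair columns with nonnegative weights, we obtain
$$y=\Big(e-\chi+\frac{\chi}{1+\alpha},\ \ e-\chi+\frac{\chi}{1-\alpha}\Big).$$
The mean of $y$ is $1+\kappa\alpha/4$. All columns used have mean $1$, except the source column, whose excess contribution is exactly $\kappa\alpha/4$. Hence the weights sum to one. Concavity of the logarithm gives $f^*\ge\lambda/4$.

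*Step 4: the output.* Let $J\subseteq[d]$ consist of the positions where some $\xi^b$ with $b\le K$ is fractional, or where either half of some $r$ used in the first $K$ stages is nonzero. Then
$$|J|\le K(2t+2)+(t+K)(2d/R+t+2)=O(L^{-0.9}d).$$
The vector $\chi':=\sum_{b\le K}\chi^b$ has mean $1/4$ and is $\{0,1\}$-valued outside $J$. Let $w^\circ$ be the vector $(e+\alpha\chi',\,e-\alpha\chi')$ with the positions in $J$ set to zero in both halves.

Consider the named vectors $c$ created before the output. All have mean at most $2$, and $\langle w^\circ,c\rangle/m$ is at most

- $1$ for pair and reserve columns, whose two halves are equal;
- $1$ for the source column, since $\chi'=1$ on the support of $h^1$ outside $J$;
- $(1+\alpha)/2+(1-\alpha)/2=1$ for links, for the same reason;
- $(1+\alpha)/2$ for decoys, which equal $\bar c^b/2$ outside $J$.

Put $w:=w^\circ+\rho e$. By Lemma 2, every column $A_i$ at the time of output satisfies $\langle w,A_i\rangle/m\le(1+2\rho)/(1-\rho)$. Jensen's inequality now yields
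$$f(\hat x)\le\ln\frac{\langle w,A\hat x\rangle}{m}-\frac1m\sum_{j=1}^m\ln w_j\le O(\rho)+\frac{|J|}{d}\ln\frac1\rho+\frac\lambda8 .$$
Therefore $\delta(\hat x)\ge\lambda/8-O(L^{-0.9}\ell)$. The claim follows from $\lambda/8\ge1/(200K^2)$ and $K^{-2}\ge L^{-0.2}$. ∎

## 4 A Boosted MG Method and Its Convergence Rate

Fix parameters $\gamma\in(0,1]$, $\Lambda>1$ and $M>1$. Starting from $u^0:=e/n$, the *boosted MG method* performs the following steps for $k=0,1,\dots$

1. Let $z^k$ maximize $f$ over $\mathcal K_k:=\Delta_n\cap\operatorname{cone}\{u^0,\dots,u^k,v^0,\dots,v^{k-1}\}$.
2. Set $q^k:=z^k+\gamma u^k$, $\ g^k:=\nabla f(q^k)$ and $V_k:=\{i:g_i^k>\Lambda\}$.
3. Set $v^k_i:=u_i^kg_i^k$ for $i\in V_k$, and $v_i^k:=0$ otherwise.
4. With $Z_k$ chosen so that $u^{k+1}\in\Delta_n$, set
$$u_i^{k+1}:=\frac1{Z_k}\begin{cases}M\,u_i^kg_i^k,& i\in V_k,\\ u_i^k\max\{g_i^k,1\},& i\notin V_k.\end{cases}$$

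The output is $z^t$. Step 1 is a PET-type problem with at most $2k+1$ variables, determined by the forward projections of the generators. These also determine $Aq^k$. Hence computing $z^t$ takes $t$ back projections and $2t+1$ forward projections.

The idea is that the extra factor $M$ is nearly free when $V_k$ has little weight. When $V_k$ has much weight, Step 1 makes progress.

**Remark 2.** Step 1 is simplicial decomposition [16], and the reweighting of violated coordinates is in the spirit of Clarkson [15]. Trading a polylogarithmic multiplier against additive progress is the idea behind the distributed algorithms in [12, 13].

Fix an optimal solution $x^*$ with support $\mathcal I^*$. The next lemma collects known facts. Part (c) is contained in [1, Lemmas 1 and 3] and their proofs, and the use of (b) comes from [4, 17]. Appendix A gives the short proof.

**Lemma 4.** *On $\{x\ge0:Ax>0\}$ the following hold.*

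(a) *$\langle\nabla f(x),x\rangle=1$, $\ \nabla f(cx)=\nabla f(x)/c$ for $c>0$, and $\nabla f$ is entrywise non-increasing.*

(b) *For $i\in\mathcal I^*$, the function $\ln\nabla_if$ is convex.*

(c) *For $i\in\mathcal I^*$, put $\pi_{ji}:=p_ja_{ji}/a_j^\top x^*$ and $\psi_i(x):=\sum_j\pi_{ji}\ln(a_j^\top x^*/a_j^\top x)$. Then*
$$\sum_j\pi_{ji}=1,\qquad\sum_{i\in\mathcal I^*}x_i^*\pi_{ji}=p_j,\qquad\psi_i(x)\le\ln\nabla_if(x),\qquad\sum_{i\in\mathcal I^*}x_i^*\psi_i(x)=\delta(x).$$

Write $\delta_k:=\delta(z^k)$, $\ \nu_k:=\langle e,v^k\rangle$ and $n_i(t):=|\{k<t:i\in V_k\}|$.

**Lemma 5.** *The iterates have the following properties.*

(a) *We have $\nu_k\le\langle g^k,u^k\rangle\le1$. Every convex combination $q$ of $q^0,\dots,q^k$ satisfies $\langle\nabla f(z^k),q\rangle\le1+\gamma$ and $\delta(q)\ge\delta_k-\ln(1+\gamma)$.*

(b) *$\delta_k-\delta_{k+1}\ge\gamma\nu_k\ln\Lambda$ and $1\le Z_k\le\min\{2,\Lambda\}+M\nu_k$.*

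(c) *For all $i$ and $t$,*
$$\sum_{k\le t}\ln\max\{g_i^k,1\}+n_i(t)\ln M\le L+\sum_{k<t}\ln Z_k.$$

(d) *Let $\bar q$ be the average of $q^k$ over a finite set $I$, and let $i\in\mathcal I^*$. If $i\notin V_k$ for at least a fraction $\theta>0$ of the $k\in I$, then $\nabla_if(\bar q)\le\Lambda/\theta$.*

*Proof.* (a) Optimality of $z^k$ gives $\langle\nabla f(z^k),x\rangle\le1$ for all $x\in\mathcal K_k$. This set contains $u^k$ and $q/(1+\gamma)$. Moreover, $g^k\le\nabla f(z^k)$.

(b) Let $u'$ equal $u^k$ on $V_k$ and zero elsewhere, and put $x(s):=z^k+s\gamma u'$ for $s\ge0$. Since $x(s)\le\max\{1,s\}\,q^k$, Lemma 4(a) gives
$$\frac{d}{ds}f(x(s))\ge\frac{\gamma\nu_k}{\max\{1,s\}}.$$
As $z^k+\gamma v^k\ge x(\Lambda)$, integration yields
$$f(z^k+\gamma v^k)\ge f(z^k)+\gamma\nu_k(1+\ln\Lambda).$$
Rescaling this point into $\mathcal K_{k+1}$ lowers $f$ by $\ln(1+\gamma\nu_k)\le\gamma\nu_k$. This proves the first claim. The second follows from (a) and the identity $Z_k=\sum_{i\notin V_k}u_i^k\max\{g_i^k,1\}+M\nu_k$.

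(c) By (a), $u_i^t\max\{g_i^t,1\}\le1$. Unroll Step 4 and take logarithms.

(d) Let $q'$ be the average of $q^k$ over those $k\in I$ with $i\notin V_k$. Then $\bar q\ge\theta q'$, and $\nabla_if(q')\le\Lambda$ by Lemma 4(b). Now apply Lemma 4(a). ∎

**Proposition 3.** *Suppose that $D\ge2\ln\ell$. With $\gamma=1$, $\Lambda=\exp(D/4)$ and $M=L$,*
$$\delta_t\le D+2+3\ln2+2\ln(1+4\ell/D).$$

*Proof.* Put $s:=t+1$, $\ \beta:=D/(D+4\ell)$ and $\zeta:=\frac1s\sum_{k<t}\ln Z_k\ge0$. Let $\bar q$ be the average of $q^0,\dots,q^t$. For $i\in\mathcal I^*$ define
$$G_i:=\frac1s\sum_{k\le t}\ln g_i^k,\qquad H_i:=\ln\nabla_if(\bar q),\qquad\theta_i:=\frac{t-n_i(t)}{s}.$$
Lemmas 4(b) and 5(c) give $H_i\le G_i\le D+\zeta+\theta_i\ell$. We claim that
$$\beta G_i+(1-\beta)H_i\le D+\zeta+1.\tag{3}$$
This is clear if $\theta_i\le1/\ell$. Otherwise, Lemma 5(d) gives $H_i\le D/4+\ln\ell\le3D/4$. Then (3) follows from $G_i\le D+\zeta+\ell$ and $\beta\ell=(1-\beta)D/4$.

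Next, let
$$X:=\frac1s\sum_{k\le t}(\delta_k-\delta_t)=\frac1s\sum_{k<t}(k+1)(\delta_k-\delta_{k+1}).$$
By Lemmas 4(c) and 5(a), we have $\sum_ix_i^*G_i\ge\delta_t+X-\ln2$ and $\sum_ix_i^*H_i\ge\delta_t-\ln2$. Averaging (3) with weights $x_i^*$ therefore gives
$$\delta_t+\beta X\le D+\zeta+1+\ln2.\tag{4}$$

It remains to bound $\zeta$. Since $L=sD+t\ell\le sD/\beta$, Lemma 5(b) implies
$$Z_k\le2+\frac{4s}{\beta}(\delta_k-\delta_{k+1})\le\frac{2s}{k+1}\Big(1+\frac2\beta(k+1)(\delta_k-\delta_{k+1})\Big).$$
Using $s^t/t!\le\exp(s)$ and Jensen's inequality, we obtain
$$\zeta\le\ln2+1+\ln(1+2X/\beta)\le2\ln2+1+2\ln(1/\beta)+\beta X.$$
The last step uses $1+2X/\beta\le(2/\beta^2)(1+\beta X)$. Substituting into (4) cancels $\beta X$ and proves the proposition. ∎

**Proposition 4.** *Let $n$ be sufficiently large. Take $\gamma=L^{-1/3}$, $\Lambda=\exp(\gamma)$, $M=L^{1/4}$ and $W:=\lceil10\tau\rceil$. For every power of two $K\in[8,L^{1/9}]$ we have $\delta_{KW}\le200/K^2$.*

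*Proof.* Let $t:=KW\le L^{10/9}$.

*Step 1: each coordinate is boosted rarely.* Put $t_0:=\lceil L/\ell^2\rceil$. Apply Lemma 5(c) at time $t_0$ and average with weights $x_i^*$. Using $Z_k\le2+M$ and Lemmas 4(c) and 5(a), we get
$$(t_0+1)(\delta_{t_0}-\gamma)\le L+t_0\ln(2+M).$$
Hence $\delta_{t_0}\le2\ell^2$. For $k\ge t_0$ we use Lemma 5(b) in the form $\ln Z_k\le\gamma+M(\delta_k-\delta_{k+1})/\gamma^2$. This gives
$$\sum_{k<t}\ln Z_k\le t_0\ln(2+M)+t\gamma+2\ell^2M/\gamma^2=o(L).$$
Lemma 5(c) now shows that
$$n_i(t)\le(4+o(1))\tau\le W/2\qquad\text{for all } i.\tag{5}$$

*Step 2: one block.* Let $I=\{k_0,\dots,k_1-1\}$, where $k_1=k_0+W\le t$. Let $\vartheta_i\le1/2$ be the fraction of $k\in I$ with $i\in V_k$, and put
$$\vartheta:=\sum_ix_i^*\vartheta_i,\qquad\Phi:=\gamma+\delta_{k_0}-\delta_{k_1}.$$
We show that
$$\delta_{k_1}\le2\gamma+\Phi+2\sqrt{\vartheta\Phi}.\tag{6}$$

Let $\mathbb E$ denote expectation over independent $j\sim p$ and uniform $k\in I$. Put $\eta_{jk}:=a_j^\top q^k/a_j^\top z^{k_1}$. Set $\mu_{ik}:=0$ if $i\in V_k$, and $\mu_{ik}:=1/(1-\vartheta_i)$ otherwise. Then $\mu_{ik}$ has average $1$ over $k\in I$, while $|\mu_{ik}-1|$ is at most $1$ and has average $2\vartheta_i$.

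For $i\in\mathcal I^*\setminus V_k$, Lemma 4(c) gives
$$\psi_i(z^{k_1})=\psi_i(q^k)+\sum_j\pi_{ji}\ln\eta_{jk}\le\gamma+\sum_j\pi_{ji}\ln\eta_{jk}.$$
Multiply by $x_i^*\mu_{ik}$, sum over $i$ and average over $k$. The result is
$$\delta_{k_1}\le\gamma+\mathbb E[(1+c_{jk})\ln\eta_{jk}],\qquad c_{jk}:=\frac1{p_j}\sum_{i\in\mathcal I^*}x_i^*\pi_{ji}(\mu_{ik}-1).$$
Here $|c_{jk}|\le1$ and $\mathbb Ec^2\le\mathbb E|c|\le2\vartheta$.

By Lemma 5(a), $\mathbb E\eta\le1+\gamma$, and hence $\mathbb E\ln\eta\le\gamma$. Put $\omega:=\eta-1-\ln\eta\ge0$. Since $f(q^k)\ge f(z^{k_0})$ for $k\in I$, we also have $\mathbb E\omega\le\Phi$.

Finally, $|\ln\eta|\le\omega+\sqrt{2\omega}$. This follows from $\omega\ge(\ln\eta)^2/2$ when $\eta\ge1$, and from $\omega\ge(1-\eta)^2/2$ when $\eta\le1$. By the Cauchy-Schwarz inequality, $\mathbb E[c\ln\eta]\le\Phi+2\sqrt{\vartheta\Phi}$. This proves (6).

*Step 3: doubling.* Write $d_J:=\delta_{JW}$. We show by induction that $d_J\le200/J^2$ for $J=8,16,\dots,K$.

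Apply Lemma 5(d) to the first block with $\theta=1/2$. Together with Lemmas 4(c) and 5(a), it gives
$$d_8\le d_1\le\ln2+2\gamma\le200/64.$$

Suppose the bound holds for some $J\ge8$ with $2J\le K$. Sum (6) over blocks $J+1,\dots,2J$. By (5), the values of $\vartheta$ sum to at most $1/2$. The values of $\Phi$ sum to at most $d_J+J\gamma$. By the Cauchy-Schwarz inequality,
$$J\,d_{2J}\le3J\gamma+d_J+\sqrt{2(d_J+J\gamma)}.$$
Since $J\gamma\le1/J^2$, we conclude that
$$d_{2J}\le\frac{203}{J^3}+\frac{\sqrt{402}}{J^2}\le\frac{200}{(2J)^2}.\qquad∎$$

*Proof of Theorem 1.* Note that $\mathcal E(n,t)$ is nonnegative and non-increasing in $t$.

(i) If $t+1\le\tau/2$, then $D\ge\ell\ge2\ln\ell$. Apply Propositions 1 and 3, and note that $2+3\ln2+2\ln5<8$.

(ii) The lower bound follows from Proposition 1. If $D\ge2\ln\ell$, the upper bound follows from Proposition 3. Otherwise, let $t'<t$ be the last index with $D(n,t')\ge2\ln\ell$. The identity $D(n,k)+\ell=(L+\ell)/(k+1)$ gives $t'+2>\tau/2$ and $D(n,t')-D(n,t'+1)=o(1)$. Hence Proposition 3 at time $t'$ yields $\mathcal E(n,t)=O(\ln\ell)$.

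(iii) For the upper bound, use Proposition 4 with the least power of two $K\ge\sqrt{200/\varepsilon}$. For large $n$ we have $K\le29/\sqrt\varepsilon\le L^{1/9}$ and $KW\le300\tau/\sqrt\varepsilon$.

For the lower bound, first let $\varepsilon\le1/441$. Proposition 2 with $K=\lfloor1/(21\sqrt\varepsilon)\rfloor$ gives
$$T(n,\varepsilon)>K\lfloor\tau/8\rfloor\ge\tau/(400\sqrt\varepsilon).$$
If $1/441<\varepsilon\le1$, then part (i) gives $\mathcal E(n,\lfloor\tau/2\rfloor-1)\ge\ell-5>1$. Thus $T(n,\varepsilon)\ge\lfloor\tau/2\rfloor\ge\tau/(400\sqrt\varepsilon)$. ∎

## 5 Complexity Comparison

Table 1 adds our bounds to the comparison in [1, Section 4]. That comparison assumes uniform weights $p_j=1/m$. Our hard instances have uniform weights and only $O(\ln^4n)$ rows.

**Table 1.** Worst-case iteration counts for reaching gap $\varepsilon\in[(\ln n)^{-1/5},1]$, for large $n$. The first three upper bounds are from [1].

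| Method | Iterations |
|---|---|
| RSGM | $O\big(\frac n\varepsilon\ln\frac{\ln n}{\varepsilon}\big)$ |
| FW-LHB | $O\big(m\ln(n)\ln(m\ln n)+\frac m\varepsilon\big)$ |
| MG | $\Theta\big(\frac{\ln n}{\varepsilon}\big)$ |
| Boosted MG | $O\big(\frac{\ln n}{\sqrt\varepsilon\,\ln\ln n}\big)$ |
| Any deterministic method | $\Omega\big(\frac{\ln n}{\sqrt\varepsilon\,\ln\ln n}\big)$ |

At every fixed accuracy, the dimension dependence of the MG method can thus be improved by a factor of order $\ln\ln n$, and by no more.

The improvement concerns oracle complexity. The boosted method solves its small subproblems exactly, and the advantage proved here appears only for very large $n$. We have not determined the complexity of randomized methods, or the exact order of $T(n,\varepsilon)$ for $\varepsilon$ below the range of Table 1.

## Appendix A: Proof of Lemma 4

Part (a) follows from the formula $\nabla_if(x)=\sum_jp_ja_{ji}/a_j^\top x$. By (a) and optimality, $\nabla_if(x^*)\le1$ for all $i$, with equality on $\mathcal I^*$. This gives $\sum_j\pi_{ji}=1$ and shows that column $i$ of $A$ is nonzero for $i\in\mathcal I^*$.

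For such $i$, the function $\nabla_if$ is a nontrivial nonnegative combination of the log-convex functions $1/a_j^\top x$. This proves (b).

The inequality in (c) is Jensen's inequality with weights $\pi_{ji}$. The two remaining identities follow from $\sum_ix_i^*a_{ji}=a_j^\top x^*$. ∎

## References

[1] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601, 2021.

[2] T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inf. Theory*, 1984.

[3] Y. Vardi, L. A. Shepp and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, 1985.

[4] R. Zhao, "The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones," arXiv:2207.13198, 2022.

[5] P.-C. Aubin-Frankowski, A. Korba and F. Léger, "Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM," *NeurIPS*, 2022.

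[6] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," arXiv:2610.16335, 2026.

[7] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[8] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805, 2026.

[9] A. Nemirovski, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[10] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," *COLT*, 2025.

[11] F. Kuhn, T. Moscibroda and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, 2016.

[12] R. Bar-Yehuda, K. Censor-Hillel and G. Schwartzman, "A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds," *J. ACM*, 2017.

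[13] R. Bar-Yehuda, K. Censor-Hillel, M. Ghaffari and G. Schwartzman, "Distributed approximation of maximum independent set and maximum matching," *PODC*, 2017.

[14] A. Chakrabarti and A. Wirth, "Incidence geometries and the pass complexity of semi-streaming set cover," *SODA*, 2016.

[15] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[16] B. von Hohenbalken, "Simplicial decomposition in nonlinear programming algorithms," *Math. Program.*, 1977.

[17] M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," *COLT*, 2019.
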